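\documentclass[11pt,a4paper]{article}

\usepackage{fullpage}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ua}{{\underline{\alpha}}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}

\begin{document}

\title{\textbf{Infinitely wide limits for Stable neural networks:\\ an elementary proof through truncated means}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A wide neural network (NN) with Stable weights has an approximately Stable output. Bordino, Favaro and Fortini described how the scaling and the limit change as the activation function passes from sub-linear to linear to super-linear growth. Their proof combines two theorems on tails of products with the generalized central limit theorem. We give a short proof that needs none of the three. Conditioning on the hidden layer leaves a sum of non-negative random variables, and one application of dominated convergence to their truncated means settles all the regimes. No monotonicity of the activation is required. The computation also corrects the original statements: a spurious factor is removed from the scale in the logarithmic regime, and the scaling and the recursion are amended for deep super-linear NNs, whose neurons remain dependent in the limit. One further estimate shows that, for a single input, the limits are unchanged when the widths grow jointly, as those authors conjectured.
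\end{abstract}

\section{Introduction}

The law of a wide, randomly initialized neural network (NN) is governed by the tails of its weights. Consider the shallow NN
\begin{equation}\label{eq:shallow}
f(n)[\tau,p]=\frac{1}{n^{1/p}}\sum_{j=1}^n w_j\,\tau(w^{(0)}_j),
\end{equation}
where: i) $n$ is the width; ii) $\tau:\R\to\R$ is the activation function; iii) $(w_j^{(0)})_{j\ge1}$ and $(w_j)_{j\geq1}$ are two independent iid sequences of weights. For Gaussian weights and $p=2$, the central limit theorem (CLT) gives a Gaussian limit \citep{Neal96}, and the same is true of deep NNs \citep{Mat18}. The growth of $\tau$, as long as it is polynomial, affects only the limiting variance.

Stable weights were proposed by \citet{Neal96} and studied by \citet{DerLee}. For sub-linear $\tau$, \citet{Fav20,Fav23} obtained Stable limits for deep NNs with several inputs. They start from the fact that a neuron is exactly Stable given the previous layer, and proceed through de Finetti's theorem. \citet{Jung23} extended this approach to weights in a Stable domain of attraction. For shallow ReLU NNs, \citet{Fav24} found that the scaling acquires a logarithmic factor.

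A theorem covering sub-linear, linear and super-linear activations together is due to \citet{BFF}, hereafter BFF, whose results we cite by their numbers in the arXiv version. BFF first determine the tail of the product $w_j\tau(w_j^{(0)})$. When the two factors have different tail indices they use a refinement of Breiman's lemma \citep{Bre65,DZ07}, and when the indices agree they use a convolution theorem of \citet{Cli86}. They then apply the generalized CLT with a slowly varying factor.

\subsection{Our contributions}

We prove the limit theorems of BFF without finding the tail of a product and without any CLT. We assume throughout that $\tau$ is continuous and that, for some $\gamma>0$,
\begin{equation}\label{eq:H}
\lim_{z\to\pm\infty}\frac{|\tau(z)|}{|z|^\gamma}=c_\pm\in\{0,1\},\qquad\text{and we set}\quad c_\tau=\frac{c_++c_-}{2}.
\end{equation}
This condition contains the three classes of BFF. A function in their class $E_1$ is $\mathcal O(|z|^\beta)$ for some $0\le\beta<1$, so it satisfies \eqref{eq:H} with $c_\pm=0$ for every $\gamma>\beta$. Functions in $E_2$ have $c_+=c_-=1$, and functions in $E_3$ have $c_+=1$ and $c_-=0$. The definitions of $E_2$ and $E_3$ impose further conditions, such as eventual strict monotonicity, which we do not need.

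As in \citet{Fav20}, we integrate out the weights $w_j$ exactly. What remains is the Laplace transform of a sum of non-negative random variables (RVs), and we compute its limit from the identity
\begin{equation}\label{eq:key}
1-e^{-x}=\int_0^\infty\min(x,u)\,e^{-u}\,du,\qquad x\ge0.
\end{equation}
The three regimes are then the three behaviours of $\int_1^x v^{-\rho}dv$: bounded, logarithmic, or a power of $x$. Besides calculus, the proof for shallow NNs uses only dominated convergence, L\'evy's continuity theorem and the tail of a single Stable RV. The limit law for non-negative sums is classical, and we prove it in full. Our contribution is to show that this short computation gives the whole theorem.

Some statements of BFF are incorrect as printed, and we prove their corrected forms. The scale in the logarithmic regime contains a spurious factor, and for deep super-linear NNs both the scaling and the recursion must be changed. Appendix \ref{app} lists the differences. Finally, we show that ``joint growth'' of the widths gives the same limits as ``sequential growth''. For a single input, this settles a conjecture in Section 3 of BFF.

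\subsection{Organization of the paper}

Section \ref{sec:main} opens with the lemma on non-negative sums, and then treats: i) shallow NNs; ii) deep NNs with an input in $\R^d$ and biases; iii) some examples. Section \ref{sec:disc} comments on the scope of the method. Appendix \ref{app} compares our statements with those of BFF.

\section{Main results}\label{sec:main}

For $\alpha\in(0,2]$ and $\sigma\ge0$, let $S_\alpha(\sigma)$ be the law with characteristic function $e^{-\sigma^\alpha|t|^\alpha}$, so that $S_\alpha(0)$ is the point mass at zero. We quote one fact about these laws \citep[Property 1.2.15]{ST94}: if $Y\sim S_\alpha(\sigma)$, then
\begin{equation}\label{eq:tail}
\lim_{y\to\infty}y^\alpha\,\PP(|Y|>y)=C_\alpha\sigma^\alpha,\qquad C_\alpha=\frac2\pi\,\Gamma(\alpha)\sin\frac{\pi\alpha}{2}.
\end{equation}
The cited property concerns $\alpha<2$. For $\alpha=2$ the formula holds because $Y$ is Gaussian and $C_2=0$. For $\rho>0$ and $n\ge2$, put
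\[
\nu_\rho(n)=\begin{cases}n&\text{if }\rho>1,\\ n\log n&\text{if }\rho=1,\\ n^{1/\rho}&\text{if }\rho<1.\end{cases}
\]
Every limit in this paper comes from the following lemma. Its conclusions are classical \citep[Sections VII.7 and XIII.6]{Fel71}, as is the link between truncated means and Laplace transforms \citep[Section 8.1]{BGT}.

\begin{lemma}[Non-negative sums]\label{lem:sum}
Let $V,V_1,V_2,\dots$ be iid non-negative RVs such that $v^\rho\,\PP(V>v)\to K\in[0,\infty)$ as $v\to\infty$. Then, for every $s\ge0$,
\[
\E\exp\Big(-\frac{s}{\nu_\rho(n)}\sum_{j=1}^nV_j\Big)\longrightarrow\exp\big(-\lambda s^{\min(\rho,1)}\big),
\qquad
\lambda=\begin{cases}\E V<\infty&\text{if }\rho>1,\\ K&\text{if }\rho=1,\\ K\,\Gamma(1-\rho)&\text{if }\rho<1.\end{cases}
\]
\end{lemma}

\begin{proof}
Fix $s>0$ and write $\nu=\nu_\rho(n)$. As $x\to\infty$, the integral $\int_0^x\PP(V>v)\,dv$ tends to $\E V<\infty$ if $\rho>1$, equals $(K+o(1))\log x$ if $\rho=1$, and equals $(K+o(1))x^{1-\rho}/(1-\rho)$ if $\rho<1$. Hence, for each $u>0$,
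\[
M_n(u):=n\,\E\min\Big(\frac{sV}{\nu},u\Big)=\frac{ns}{\nu}\int_0^{\nu u/s}\PP(V>v)\,dv\longrightarrow
\begin{cases}s\,\E V&\text{if }\rho>1,\\ sK&\text{if }\rho=1,\\ s^\rho K u^{1-\rho}/(1-\rho)&\text{if }\rho<1.\end{cases}
\]
Moreover $M_n(u)\le(1+u)M_n(1)$, and the convergent sequence $M_n(1)$ is bounded. By \eqref{eq:key} and dominated convergence,
\[
h_n:=n\,\E\big[1-e^{-sV/\nu}\big]=\int_0^\infty M_n(u)\,e^{-u}\,du\longrightarrow\lambda s^{\min(\rho,1)},
\]
where for $\rho<1$ we used $\Gamma(2-\rho)=(1-\rho)\Gamma(1-\rho)$. The expectation in the statement equals $(1-h_n/n)^n$, and the claim follows.
\end{proof}

\subsection{Shallow Stable NNs: the three regimes}

We first record the effect of $\tau$ on a power tail.

\begin{lemma}[Tail after activation]\label{lem:tail}
Let $\tau$ satisfy \eqref{eq:H}, let $p>0$, and let $Y$ be a symmetric RV with $y^p\,\PP(|Y|>y)\to\kappa\in[0,\infty)$ as $y\to\infty$. Then $y^p\,\PP(|\tau(Y)|>y^\gamma)\to c_\tau\kappa$.
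\end{lemma}

\begin{proof}
Fix $\varepsilon\in(0,1)$ and let $y$ be large. By \eqref{eq:H} and the boundedness of $\tau$ on compact sets, the set $\{z\ge0:|\tau(z)|>y^\gamma\}$ lies between $((1+\varepsilon)y,\infty)$ and $((1-\varepsilon)y,\infty)$ if $c_+=1$, and lies inside $(y/\varepsilon,\infty)$ if $c_+=0$. Letting $y\to\infty$ and then $\varepsilon\to0$, we see that the event $Y\geq0$ contributes $c_+\kappa/2$ to the limit. In the same way, $Y<0$ contributes $c_-\kappa/2$.
\end{proof}

The main theorem, which corresponds to Theorem 2.6 of BFF, now follows.

\begin{theorem}[Shallow Stable NN]\label{thm:shallow}
In \eqref{eq:shallow}, let $w_j^{(0)}\sim S_{\alpha_0}(\sigma_0)$ and $w_j\sim S_{\alpha_1}(\sigma_1)$, and let $\tau$ satisfy \eqref{eq:H}. Put $\ua=\min(\alpha_1,\alpha_0/\gamma)$. Let $m_n=\log n$ if $\gamma=\alpha_0/\alpha_1$, and $m_n=1$ otherwise. Then
\[
m_n^{-1/\ua}f(n)[\tau,\ua]\dto S_\ua(\sigma),
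\]
where
\[
\sigma=\begin{cases}
\sigma_1\big(\E_{Z\sim S_{\alpha_0}(\sigma_0)}|\tau(Z)|^{\alpha_1}\big)^{1/\alpha_1}&\text{if }\gamma<\alpha_0/\alpha_1,\\[0.15cm]
\sigma_0^\gamma\sigma_1\big(c_\tau C_{\alpha_0}\big)^{1/\ua}&\text{if }\gamma=\alpha_0/\alpha_1,\\[0.15cm]
\sigma_0^\gamma\sigma_1\big(c_\tau C_{\alpha_0}\Gamma(1-\ua/\alpha_1)\big)^{1/\ua}&\text{if }\gamma>\alpha_0/\alpha_1.
\end{cases}
\]
The first case includes every $\tau\in E_1$ with $\beta\alpha_1<\alpha_0$, on choosing $\gamma\in(\beta,\alpha_0/\alpha_1)$.
\end{theorem}

\begin{proof}
Put $V_j=|\tau(w_j^{(0)})|^{\alpha_1}$ and $\rho=\alpha_0/(\gamma\alpha_1)$. Then $\ua=\alpha_1\min(\rho,1)$ and $(nm_n)^{1/\ua}=\nu_\rho(n)^{1/\alpha_1}$. By \eqref{eq:tail} and Lemma \ref{lem:tail}, with $v=y^{\gamma\alpha_1}$, we have $v^\rho\,\PP(V_1>v)\to K=c_\tau C_{\alpha_0}\sigma_0^{\alpha_0}$. Conditioning on the $w_j^{(0)}$ and applying Lemma \ref{lem:sum} gives
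\[
\E\exp\big(\mathrm it\,m_n^{-1/\ua}f(n)[\tau,\ua]\big)
=\E\exp\Big(-\frac{|\sigma_1t|^{\alpha_1}}{\nu_\rho(n)}\sum_{j=1}^nV_j\Big)
\longrightarrow\exp\big(-\lambda|\sigma_1t|^{\ua}\big).
\]
This is the characteristic function of $S_\ua(\sigma_1\lambda^{1/\ua})$, and $\sigma_1\lambda^{1/\ua}=\sigma$ in each case.
\end{proof}

\subsection{Deep Stable NNs: an input in $\R^d$ and biases}

Fix an input $\bm x\in\R^d$, a depth $L\ge1$, an index $\alpha\in(0,2]$, scales $\sigma_w>0$ and $\sigma_b\ge0$, and widths $n_1,\dots,n_L\ge2$. Let $\tau$ satisfy \eqref{eq:H}, where for $\tau\in E_1$ we take $\gamma\in(\beta,1)$. Put
\[
p_l=\frac{\alpha}{\max(1,\gamma)^{l-1}},\qquad \rho_l=\frac{p_l}{\gamma\alpha}.
\]
As in BFF, the weights $w^{(l)}_{j,i}\sim S_\alpha(1)$ and the biases $b_j^{(l)}\sim S_{p_{l+1}}(1)$ are all independent. For $j\ge1$ and $l=1,\dots,L$, the neurons are
\begin{equation}\label{eq:deep}
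g_j^{(1)}=\sigma_bb_j^{(0)}+\sigma_w\sum_{i=1}^dw^{(0)}_{j,i}x_i,\qquad
g_j^{(l+1)}=\sigma_bb_j^{(l)}+\frac{\sigma_w}{\nu_{\rho_l}(n_l)^{1/\alpha}}\sum_{i=1}^{n_l}w^{(l)}_{j,i}\,\tau(g_i^{(l)}),
\end{equation}
and the output is $g_1^{(L+1)}$. The scaling is thus $n^{-1/\alpha}$ for $\gamma<1$, $(n\log n)^{-1/\alpha}$ for $\gamma=1$, and $n^{-\gamma^l/\alpha}$ for $\gamma>1$. The first layer is iid $S_\alpha(\sigma_x^{(1)})$, where $(\sigma_x^{(1)})^\alpha=\sigma_b^\alpha+\sigma_w^\alpha\sum_i|x_i|^\alpha$. Convergence of a layer means weak convergence of every finite set of its neurons. Sequential growth means that we let $n_1\to\infty$ first, then $n_2\to\infty$, and so on.

Each layer depends on the earlier ones through a single number $R_l\ge0$, defined by
\[
R_1^\alpha=\sigma_w^\alpha\sum_{i=1}^d|x_i|^\alpha,\qquad
R_{l+1}^\alpha=\frac{\sigma_w^\alpha}{\nu_{\rho_l}(n_l)}\sum_{i=1}^{n_l}|\tau(g_i^{(l)})|^\alpha.
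\]
To see this, fix $l$ and take independent RVs $\eta_i\sim S_{p_l}(1)$ and $\xi_i\sim S_\alpha(1)$, independent of the NN. For $r\ge0$, put
\[
Y_i(r)=\sigma_b\eta_i+r\xi_i,\qquad T_{l,n}(r)=\frac{1}{\nu_{\rho_l}(n)}\sum_{i=1}^n|\tau(Y_i(r))|^\alpha.
\]
Given the earlier layers, the weighted sums in layer $l$ of \eqref{eq:deep} are iid $S_\alpha(R_l)$, as their characteristic functions show. Therefore
\begin{equation}\label{eq:chain}
(g_j^{(l)})_{j\ge1}\overset d=(Y_j(R_l))_{j\ge1},\qquad R_{l+1}^\alpha\overset d=\sigma_w^\alpha\,T_{l,n_l}(R_l).
\end{equation}
The widths $n_1,\dots,n_{l-1}$ enter the right-hand sides only through $R_l$, and both $Y_j(r)$ and $T_{l,n_l}(r)$ are continuous in $r$. Hence sending these widths to infinity, with $n_l$ fixed, just replaces $R_l$ in \eqref{eq:chain} by its weak limit. The next result corresponds to Theorem 2.7 of BFF.

\begin{theorem}[Deep Stable NN, $\gamma\le1$]\label{thm:deep}
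Let $\gamma\le1$ and $1\le l\le L$. Under sequential growth, $(g_j^{(l+1)})_{j\geq1}$ converges to an iid $S_\alpha(\sigma_x^{(l+1)})$ sequence, where
\[
(\sigma_x^{(l+1)})^\alpha=\sigma_b^\alpha+\sigma_w^\alpha\lambda_l,\qquad
\lambda_l=\begin{cases}\E_{Z\sim S_\alpha(\sigma_x^{(l)})}|\tau(Z)|^\alpha&\text{if }\gamma<1,\\[0.15cm]
c_\tau C_\alpha(\sigma_x^{(l)})^\alpha&\text{if }\gamma=1.\end{cases}
\]
\end{theorem}

\begin{proof}
By \eqref{eq:chain}, it suffices to show that each $R_l$ converges to the constant $r_l\geq0$ given by $\sigma_b^\alpha+r_l^\alpha=(\sigma_x^{(l)})^\alpha$. For $l=1$ we have $R_1=r_1$. Suppose that the claim holds for $l$. The $Y_i(r_l)$ are iid $S_\alpha(\sigma_x^{(l)})$, so Lemmas \ref{lem:tail} and \ref{lem:sum}, with $\rho=1/\gamma\ge1$, give $\E e^{-sT_{l,n}(r_l)}\to e^{-s\lambda_l}$. Thus $T_{l,n}(r_l)\dto\lambda_l$, and \eqref{eq:chain} yields $R_{l+1}^\alpha\dto\sigma_w^\alpha\lambda_l=r_{l+1}^\alpha$.
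\end{proof}

For $\gamma>1$ the limit of $R_{l+1}$ is in general random, and it is shared by all the neurons of layer $l+1$. The following statement replaces Theorem 2.8 of BFF.

\begin{theorem}[Deep Stable NN, $\gamma>1$]\label{thm:super}
Let $\gamma>1$ and $1\le l\le L$. Put $\theta_1=\sigma_x^{(1)}$ and $\theta_l=\sigma_b$ for $l\ge2$, and let $\lambda_l=c_\tau C_{p_l}\Gamma(1-\gamma^{-l})\,\theta_l^{p_l}$. Under sequential growth,
\[
(g_j^{(l+1)})_{j\ge1}\dto\big(\sigma_bb_j^{(l)}+\sigma_wA_l^{1/\alpha}\xi_j\big)_{j\ge1},
\]
where $A_l\ge0$ is independent of the $b_j^{(l)}$ and the $\xi_j$, and $\E e^{-sA_l}=\exp(-\lambda_ls^{\gamma^{-l}})$. In particular,
\[
g_j^{(l+1)}\dto S_{\alpha/\gamma^l}(\sigma_x^{(l+1)}),\qquad
(\sigma_x^{(l+1)})^{\alpha/\gamma^l}=\sigma_b^{\alpha/\gamma^l}+\sigma_w^{\alpha/\gamma^l}\lambda_l.
\]
\end{theorem}

\begin{proof}
We claim that $y^{p_l}\,\PP(|Y_1(r)|>y)\to C_{p_l}\theta_l^{p_l}$, for $r=R_1$ if $l=1$ and for every $r\ge0$ if $l\ge2$. For $l=1$ this is \eqref{eq:tail}. For $l\ge2$ we have $p_l<\alpha$, so we can choose $\delta\in(p_l/\alpha,1)$. Then $\PP(r|\xi_1|>y^\delta)=o(y^{-p_l})$. Up to this error, $\PP(|Y_1(r)|>y)$ lies between the two numbers $\PP(\sigma_b|\eta_1|>y\pm y^\delta)$, and the claim follows from \eqref{eq:tail}.

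Lemmas \ref{lem:tail} and \ref{lem:sum}, with $\rho=\gamma^{-l}$, now give $\E e^{-sT_{l,n}(r)}\to\exp(-\lambda_ls^{\gamma^{-l}})$ for these $r$. The limit tends to $1$ as $s\downarrow0$, so by the continuity theorem it is the Laplace transform of a RV $A_l$. By induction $R_l$ has a limit law. Integrating over $r$ with respect to that law, by bounded convergence, we obtain $R_{l+1}^\alpha\dto\sigma_w^\alpha A_l$. The first assertion follows from \eqref{eq:chain}. For the second, note that
\[
\E\exp\big(\mathrm it\sigma_wA_l^{1/\alpha}\xi_j\big)=\E\exp\big(-|\sigma_wt|^\alpha A_l\big)=\exp\big(-\lambda_l|\sigma_wt|^{\alpha/\gamma^l}\big).\qedhere
\]
\end{proof}

This completes the proof of the limit theorems of BFF. The next result goes beyond them.

\begin{theorem}[Joint growth]\label{thm:joint}
The conclusions of Theorems \ref{thm:deep} and \ref{thm:super} also hold as $\min(n_1,\dots,n_L)\to\infty$.
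\end{theorem}

\begin{proof}
By \eqref{eq:H}, the function $F(u,z)=u^{-\gamma\alpha}|\tau(uz)|^\alpha$ extends continuously to $[1,\infty]\times\R$, with $F(\infty,z)=c_\pm|z|^{\gamma\alpha}$ according to the sign of $z$. Continuity at $(\infty,0)$ follows from $\sup_z|\tau(z)|/(1+|z|^\gamma)<\infty$. Fix $B>0$. By compactness, the functions $F(u,\cdot)$, $u\ge1$, have a common modulus of continuity $\omega$ on $|z|\le\sigma_b+B$. Put $U_i=\max(1,|\eta_i|,|\xi_i|)$. Since $|\tau(Y_i(r))|^\alpha=U_i^{\gamma\alpha}F(U_i,Y_i(r)/U_i)$, we have
\[
|T_{l,n}(r')-T_{l,n}(r)|\le\omega(|r'-r|)\cdot\frac{1}{\nu_{\rho_l}(n)}\sum_{i=1}^nU_i^{\gamma\alpha},\qquad r,r'\in[0,B].
\]
By \eqref{eq:tail}, $y^{p_l}\,\PP(U_1>y)$ has a finite limit. The last factor therefore converges in distribution, by Lemma \ref{lem:sum} with $\rho=\rho_l$. Hence $T_{l,n}(r')-T_{l,n}(r)\to0$ in probability as $(n,r')\to(\infty,r)$.

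Now take a sequence of width vectors whose minimum tends to infinity. Suppose that $R_l$ converges along it to its sequential limit, which is trivially true for $l=1$. By Skorokhod's representation we may take this convergence to be almost sure, with all these RVs independent of $(\eta_i,\xi_i)_{i\geq1}$. Conditioning on them, we see that replacing $R_l$ by its limit changes $T_{l,n_l}(R_l)$ by a term that vanishes in probability. By \eqref{eq:chain}, $R_{l+1}$ also converges to its sequential limit, and so does layer $l+1$.
\end{proof}

\subsection{Some examples}

Take $\alpha_0=\alpha_1=\alpha<2$. The function $\tanh$ satisfies \eqref{eq:H} with $\gamma=1/2$ and $c_\pm=0$, so it falls under the first case of Theorem \ref{thm:shallow}, with scaling $n^{-1/\alpha}$.

For ReLU we have $\gamma=1$ and $c_\tau=1/2$. Therefore
\begin{equation}\label{eq:relu}
(\log n)^{-1/\alpha}f(n)[\mathrm{ReLU},\alpha]\dto S_\alpha\big((C_\alpha/2)^{1/\alpha}\sigma_0\sigma_1\big).
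\end{equation}
Put $q=C_\alpha\sigma_w^\alpha/2$. Under sequential or joint growth, the output of the deep ReLU NN converges to $S_\alpha(\sigma_x^{(L+1)})$, where
\[
(\sigma_x^{(L+1)})^\alpha=q^L(\sigma_x^{(1)})^\alpha+\sigma_b^\alpha\sum_{i=0}^{L-1}q^i.
\]

For $\tau(z)=z^3$ we have $\gamma=3$ and $c_\tau=1$, so that
\[
f(n)[\tau,\alpha/3]\dto S_{\alpha/3}\big(\sigma_0^3\sigma_1(C_\alpha\Gamma(2/3))^{3/\alpha}\big).
\]
This activation also gives a direct check on Theorem \ref{thm:super}. If $L=2$ and $\sigma_b=0$, then \eqref{eq:chain} reads $R_3^\alpha\overset d=\sigma_w^\alpha R_2^{3\alpha}\,n_2^{-9}\sum_{i\le n_2}|\xi_i|^{3\alpha}$. The sum is of order $n_2^3$ by Lemma \ref{lem:sum}. Hence the output tends to zero, in agreement with $\theta_2=0$.

\section{Discussion}\label{sec:disc}

The proof is short because of the order of its steps. If the product $w_j\tau(w_j^{(0)})$ is formed first, two heavy tails interact, and in the critical case the result is no longer a pure power tail. If $w_j$ is integrated out first, only one pure power tail is ever present, and the logarithm is simply $\int dv/v$. This uses the exact stability of the outer weights, which is part of the model of BFF. Of the inner weights, the proof of Theorem \ref{thm:shallow} uses only symmetry and the tail \eqref{eq:tail}. The tail of the product, which BFF obtain along the way, is neither used nor derived here.

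Theorem \ref{thm:super} shows that a super-linear NN of the form \eqref{eq:deep} with at least two hidden layers forgets its input in the limit. Given the shared scale, the biases have heavier tails than the weighted sums, so they alone determine the scale of the next layer. Other laws for the biases may therefore be preferable in this regime. Like BFF, we have considered one input at a time. With several inputs the number $R_l$ becomes a random spectral measure, as in \citet{Fav20,Fav23}, and we do not treat that case.

\begin{thebibliography}{99}

\bibitem[Bingham et al.(1987)]{BGT}
Bingham, N.~H., Goldie, C.~M. and Teugels, J.~L. (1987). \emph{Regular Variation}. Cambridge University Press.

\bibitem[Bordino et al.(2022)]{BFF}
Bordino, A., Favaro, S. and Fortini, S. (2022). Infinitely wide limits for deep Stable neural networks: sub-linear, linear and super-linear activation functions. \emph{Transactions on Machine Learning Research}. arXiv:2304.04008.

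\bibitem[Breiman(1965)]{Bre65}
Breiman, L. (1965). On some limit theorems similar to the arc-sin law. \emph{Theory of Probability and its Applications}, 10, 323--331.

\bibitem[Cline(1986)]{Cli86}
Cline, D.~B.~H. (1986). Convolution tails, product tails and domains of attraction. \emph{Probability Theory and Related Fields}, 72, 529--557.

\bibitem[Denisov and Zwart(2007)]{DZ07}
Denisov, D. and Zwart, B. (2007). On a theorem of Breiman and a class of random difference equations. \emph{Journal of Applied Probability}, 44, 1031--1046.

\bibitem[Der and Lee(2006)]{DerLee}
Der, R. and Lee, D. (2006). Beyond Gaussian processes: on the distributions of infinite networks. \emph{Advances in Neural Information Processing Systems}, 18.

\bibitem[Favaro et al.(2020)]{Fav20}
Favaro, S., Fortini, S. and Peluchetti, S. (2020). Stable behaviour of infinitely wide deep neural networks. \emph{AISTATS}. arXiv:2003.00394.

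\bibitem[Favaro et al.(2023)]{Fav23}
Favaro, S., Fortini, S. and Peluchetti, S. (2023). Deep Stable neural networks: large-width asymptotics and convergence rates. \emph{Bernoulli}, 29(3). arXiv:2108.02316.

\bibitem[Favaro et al.(2024)]{Fav24}
Favaro, S., Fortini, S. and Peluchetti, S. (2024). Large-width asymptotics and training dynamics of $\alpha$-Stable ReLU neural networks. \emph{Transactions on Machine Learning Research}. Preprint version (2022): arXiv:2206.08065.

\bibitem[Feller(1971)]{Fel71}
Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd edition. Wiley.

\bibitem[Jung et al.(2023)]{Jung23}
Jung, P., Lee, H., Lee, J. and Yang, H. (2023). $\alpha$-Stable convergence of heavy-/light-tailed infinitely wide neural networks. \emph{Advances in Applied Probability}, 55. arXiv:2106.11064.

\bibitem[Lee et al.(2023)]{Lee23}
Lee, H., Ayed, F., Jung, P., Lee, J., Yang, H. and Caron, F. (2023). Deep neural networks with dependent weights: Gaussian process mixture limit, heavy tails, sparsity and compressibility. \emph{Journal of Machine Learning Research}, 24. arXiv:2205.08187.

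\bibitem[Matthews et al.(2018)]{Mat18}
Matthews, A.~G. de~G., Rowland, M., Hron, J., Turner, R.~E. and Ghahramani, Z. (2018). Gaussian process behaviour in wide deep neural networks. arXiv:1804.11271.

\bibitem[Neal(1996)]{Neal96}
Neal, R.~M. (1996). \emph{Bayesian Learning for Neural Networks}. Springer.

\bibitem[Samorodnitsky and Taqqu(1994)]{ST94}
Samorodnitsky, G. and Taqqu, M.~S. (1994). \emph{Stable Non-Gaussian Random Processes}. Chapman and Hall.

\end{thebibliography}

\appendix
\section{Comparison with the original statements}\label{app}

Nothing in this appendix is used in the proofs above. Here all stability indices are less than $2$.

\paragraph{The regime $\gamma>\alpha_0/\alpha_1$.}
Theorem \ref{thm:shallow} agrees with Theorem 2.6 of BFF, where $\Gamma(1-\ua/\alpha_1)$ appears as $\E|Z|^\ua/C_\ua$ with $Z\sim S_{\alpha_1}(1)$. Their equality is the standard formula for Stable moments. Indeed, for $0<p<\alpha_1$, integrating $C_p^{-1}=\int_0^\infty t^{-p}\sin t\,dt$ by parts and rescaling gives $|z|^p=pC_p\int_0^\infty(1-\cos tz)\,t^{-p-1}dt$. Hence
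\[
\E|Z|^p=pC_p\int_0^\infty\big(1-e^{-t^{\alpha_1}}\big)t^{-p-1}dt=C_p\,\Gamma(1-p/\alpha_1).
\]

\paragraph{The regime $\gamma<\alpha_0/\alpha_1$.}
For $\tau\in E_2\cup E_3$, BFF print the expectation under $S_\ua(\sigma_0)$. This is a misprint for $S_{\alpha_0}(\sigma_0)$, which is what they have for $\tau\in E_1$.

\paragraph{The regime $\gamma=\alpha_0/\alpha_1$.}
BFF have $c_\tau\ua\,C_{\alpha_0}$ where we have $c_\tau C_{\alpha_0}$. The extra factor recurs in their Theorem 2.7 for $\gamma=1$ and in their ReLU results. It comes from their statement of the generalized CLT, which normalizes a sum with tail $z^{-p}L(z)$ by $(nL(n))^{1/p}$. The normalization $a_n$ that gives their stated limit satisfies $a_n^p\sim nL(a_n)$. For $L=\log$ one has $L(a_n)\sim p^{-1}\log n$, and this $p^{-1}$ cancels the extra factor. As an independent check, Theorem 1 in the preprint version of \citet{Fav24}, for the single input $x=1$ and unit scales, gives a spectral measure of total mass $C_\alpha/2$. This agrees with \eqref{eq:relu}.

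\paragraph{Deep NNs with $\gamma>1$.}
There are two differences. First, BFF print the scaling $n^{-1/\alpha}$ in every layer. Suppose that $\sigma_x^{(1)}>0$ and $\tau\in E_2\cup E_3$. By Theorem \ref{thm:shallow}, the weighted sum in the second layer is then $n^{(\gamma-1)/\alpha}$ times a sequence with a non-degenerate Stable limit, so it diverges. The scaling must be changed to the one in \eqref{eq:deep}.

Second, their recursion is that of Theorem \ref{thm:super} with $\theta_l=\sigma_x^{(l)}$ for all $l$, so the two agree for $l=1$. For $l\ge2$ their argument treats the limiting neurons of layer $l$ as independent, whereas these neurons share the random factor $A_{l-1}^{1/\alpha}$. Similar dependence occurs in the Gaussian mixture limits of \citet{Lee23}. The recursion of BFF is correct for the modified model in which each limiting layer is replaced by independent copies of one of its neurons. For that model it follows by applying Theorem \ref{thm:shallow} with $(\alpha_0,\sigma_0)=(p_l,\sigma_x^{(l)})$ and $(\alpha_1,\sigma_1)=(\alpha,\sigma_w)$, and then adding the independent $S_{p_{l+1}}(\sigma_b)$ bias.

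\end{document}
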